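# A Short Proof of the Regret Bound for Learning with Sequential Advice

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kutty and Sami use a simulated prediction market to forecast binary labels under squared loss and partial feedback. For $n$ experts and $m$ items, they bound its expected regret by $O(n\sqrt m\log m)$. We give a short, self-contained proof of this bound and of the information loss theorem behind it. As in their hybrid model, honest experts report exact posterior probabilities. Attackers may react arbitrarily to earlier reports, but have no private information about the current item. The proof rests on one perfect square and one positive potential. It also shows that the information lost from an honest expert is bounded independently of $m$ for fixed parameters, and that tuning the parameters to $n$ and $m$ gives regret at most $4\sqrt{nm}$.

## 1 Introduction

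A recommender that accepts advice from anonymous sources must decide how far to trust each of them. The Partial Feedback Influence Limiter of Kutty and Sami [1] treats the sources as traders with budgets. An expert can move the forecast only as far as his budget allows, and he is paid for the improvement he makes. Attackers then do little harm, since they have little to lose. The harder task is to show that honest experts are not held back for long.

The known approach to this task follows a budget together with its logarithm, and then converts the result into a bound on the budget alone. Since the logarithm keeps growing after the expert has gained full influence, the conversion costs a term that grows with the number of items. We instead attach the potential $\log(1+2/x)$ to the scaled budget $x$. Its expected decrease pays for all the information withheld from the market, and it is positive, so no conversion is needed. The estimates on this decrease come from one identity, which shows that an honest expert never stakes more than the Kelly criterion [2] allows. Partial feedback adds one use of convexity.

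**Related Work:** The paper [1] describes its algorithm in words and states its bounds without printed proofs. The closest proof we know is that of Resnick and Sami [3], for full feedback. They establish a growth inequality for the logarithm of the budget by differentiating in the price and working through the resulting rational function. They then track $R+2\log R$, apply Jensen's inequality, and invert this function. Our account of [3] is from memory, and we have not been able to compare with Kutty's dissertation [4].

We owe to [3] the damage argument, the use of a logarithmic correction to the budget, the growth inequality $g(1)\ge\delta^2/2$ below, and the idea of differentiating in the price. Our contribution is to obtain that inequality in one line from the Kelly condition, and to choose a potential that removes the Jensen and inversion steps along with their error term. The Kelly condition is the usual first-order test for log-optimal betting [5], and weighting feedback by its inverse probability is also standard [6]. No result from these works is assumed.

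## 2 Model and Results

Items arrive one at a time, each with a label $l\in\{0,1\}$. A forecast $q\in[0,1]$ has loss $L(q)=(l-q)^2$. On each item, some of the $n$ experts report in sequence, at most once each. The learner then publishes a forecast, and sees the label only if that forecast is at least a threshold $q_T\in[0,1]$. Logarithms are natural.

We first write the algorithm of [1] in formulas. Its parameters are $\lambda\in\mathbb R$ and $\epsilon\in(0,1]$. Every reputation $R_j$ starts at $e^{-\lambda}$, and on each item the price starts at the prior probability $p_0$ of label 1.

1. When expert $j$ reports $q$ at price $u$, the price moves to $u+\beta(q-u)$, where $\beta=\min(1,\epsilon R_j)$.
2. If the closing price is at least $q_T$, it is published and $W=1$. Otherwise a fresh coin is tossed. With probability $\epsilon$ the learner publishes $q_T$ and sets $W=1/\epsilon$. With the remaining probability it publishes the closing price and sets $W=0$.
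3. Each reporting expert's reputation changes by $W\beta\Delta$, where $\Delta=L(u)-L(q)$.

We need only two properties of the feedback weight:
$$0\le \epsilon W\le 1,\qquad E[\,W\mid\text{everything before the coin toss, including }l\,]=1. \tag{1}$$
Reputations stay nonnegative, because $|W\beta\Delta|\le\beta/\epsilon\le R_j$. The *damage* of a trade is the loss of the new price minus the loss of the old one.

**Theorem 1** *(Limited Expected Damage) Let labels and reports be arbitrary, provided they do not anticipate the learner's coins. The expected total damage done by any $\eta$ experts, accumulated up to any given item, is at most $\eta e^{-\lambda}$.*

*Proof.* By convexity of $L$, a trade has damage at most $-\beta\Delta$. By (1), $\beta\Delta$ has the same expectation as the change in reputation. Summing over items gives
$$E[\text{total damage of }j]\le e^{-\lambda}-E(R_j), \tag{2}$$
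and $R_j\ge0$. ∎

The wording "on any one item" in [1] has to be read in this cumulative sense, since an attacker can earn full influence and then spend it on a single item.

We next describe the stochastic side of the model. For each item, a state is drawn from the prior, independently of the past, and it determines $l$. Each honest expert has a partition of the states. The set and order of the honest reporters may vary between items, and are settled before the state is drawn. An honest expert reports the probability $q$ of label 1 given the state's cell in the common refinement of his partition and those of the honest experts before him.

Attackers choose whether, when and what to report. They may use the past, their own randomness and the reports already posted, but have no other access to the state. Some such restriction is necessary: an identity with full influence that posts the label itself leaves later experts nothing to earn.

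Consider a report $q$ by an honest expert $j$ at price $u$. Let $q^-$ be the preceding honest report on the item, or $p_0$ if there is none. Conditioning on the past, the attackers' randomness and the honest information through $j$ fixes $R_j$, $u$ and $q$, and makes $l$ Bernoulli with mean $q$. Summing over the reports of $j$, his total expected reduction in loss is therefore
$$H_j=E\sum\big[L(q^-)-L(q)\big]=E\sum(q-q^-)^2\le E\sum(q-u)^2. \tag{3}$$
The inequality holds because $q-q^-$ has mean zero given the information before $j$, which determines $q^--u$. If $j$ reports on $m$ items with expected reduction $h_j$ on each, then $H_j=mh_j$.

**Theorem 2** *(Limited Expected Information Loss) In this model, after any fixed number of items, every honest expert $j$ satisfies*
$$E(R_j)\ \ge\ H_j-\frac2\epsilon\log\frac{2e^\lambda}{\epsilon}.$$

To compare with [1], put $A=mh_j\epsilon-2\lambda+2\log\epsilon$. Theorem 2 of that paper asserts $\epsilon E(R_j)\ge A-2\log A$ for sufficiently large $m$, with $h_j>0$ understood. The bound above reads $\epsilon E(R_j)\ge A-2\log 2$, so it implies theirs as soon as $A\ge2$.

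The proof begins with a single bet.

**Lemma** *Let $q,u\in[0,1]$, let $l$ be Bernoulli with mean $q$, and put $\delta=q-u$, so that*
$$\Delta=L(u)-L(q)=\delta^2+2\delta(l-q),\qquad E\Delta=\delta^2.$$
*Then $\Delta>-1$ almost surely. The function $g(\theta)=E\log(1+\theta\Delta)$ is nondecreasing on $[0,1]$, with $g(\theta)\le\theta\delta^2$ and $g(1)\ge\delta^2/2$.*

*Proof.* A label of positive probability has $L(q)<1$, so $\Delta>-1$. The values of $\Delta$ at $l=1$ and $l=0$ are $a=\delta(2-q-u)$ and $b=-\delta(q+u)$. For $0<q<1$, a common denominator gives
$$g'(1)=E\frac{\Delta}{1+\Delta}=\frac{\delta^2+ab}{(1+a)(1+b)}=\frac{\delta^2(1-q-u)^2}{(1+a)(1+b)}\ \ge 0. \tag{4}$$
For $q\in\{0,1\}$ we have $\Delta=\delta^2$, and again $g'(1)\ge0$. Since $g$ is concave, it is nondecreasing on $[0,1]$, and $g(\theta)\le\theta g'(0)=\theta\delta^2$.

Now fix $q$, and let $f(\delta)=E\log(1+\Delta)-\delta^2/2$ for $\delta\in[q-1,q]$. Since $\delta\,\partial\Delta/\partial\delta=\Delta+\delta^2$,
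$$\delta f'(\delta)=E\frac{\Delta+\delta^2}{1+\Delta}-\delta^2=(1-\delta^2)\,E\frac{\Delta}{1+\Delta}\ \ge0.$$
So $f$ is smallest at $\delta=0$, where it vanishes. ∎

*Proof of Theorem 2.* Write $x=\epsilon R_j$. A report changes $x$ to $x'=x+\epsilon W\beta\Delta$, where $\beta=\min(1,x)$. Since $\Delta>-1$, the value of $x$ stays positive. Define the positive convex function
$$\Phi(x)=\log(x+2)-\log x.$$
Condition as before (3), so that $x,u,q$ are fixed and the Lemma applies. Then
$$\Phi(x)-E\,\Phi(x+\beta\Delta)=g\Big(\frac\beta x\Big)-g\Big(\frac\beta{x+2}\Big)\ \ge\ \frac{(1-\beta)\delta^2}{2}. \tag{5}$$
Indeed, if $x\ge1$, then $\beta=1$ and this is the monotonicity of $g$. If $x<1$, then $\beta=x$, and we have $g(1)\ge\delta^2/2$ and $g(x/(x+2))\le x\delta^2/2$.

Since $\epsilon W\in[0,1]$, convexity gives
$$\Phi(x')\le\Phi(x)-\epsilon W\big[\Phi(x)-\Phi(x+\beta\Delta)\big].$$
Average over the coin first. By (1) this replaces $W$ by 1, however the later reports depend on the label. Then (5) and the update rule give
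$$E\,\Phi(x')\le\Phi(x)-\tfrac12\epsilon(1-\beta)\delta^2,\qquad E\,x'=x+\epsilon\beta\delta^2.$$
Thus each report raises $x-2\Phi(x)$ by at least $\epsilon\delta^2$ in conditional expectation. The same two relations show that $x$ and $\Phi(x)$ remain integrable. Sum over the items, starting from $x_0=\epsilon e^{-\lambda}$, and use (3) and $\Phi>0$:
$$\epsilon E(R_j)\ \ge\ \epsilon H_j+x_0-2\Phi(x_0)\ \ge\ \epsilon H_j-2\log(2/x_0).$$
The last step is $2\log(1+x_0/2)\le x_0$. ∎

The proof works with the larger sum in (3). Hence the theorem also holds if $h_j$ is measured against the price that $j$ faces.

It remains to combine the two bounds. A learner who knew the honest experts would publish the last honest report on each item, or $p_0$ if there were none. The *regret* is the algorithm's expected total loss minus that learner's.

**Theorem 3** *(Regret) In the model of Theorem 2, suppose $k$ of the $n$ experts are honest. The regret over $m$ items is at most*
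$$\epsilon m+ne^{-\lambda}+\frac{2k}{\epsilon}\log\frac{2e^\lambda}{\epsilon}. \tag{6}$$
*For $\epsilon=1/\sqrt m$ and $\lambda=0$, this is $\sqrt m+n+k\sqrt m\log(4m)=O(n\sqrt m\log m)$. For $\epsilon=\min(1,\sqrt{n/m})$ and $\lambda=\log\epsilon$, the regret is at most $4\sqrt{nm}$.*

*Proof.* On each item, the loss of the closing price is $L(p_0)$ plus the damages of all trades. The ideal loss is $L(p_0)$ minus the honest reductions $L(q^-)-L(q)$. Raising forecasts to $q_T$ costs at most $\epsilon m$ in expectation. By (2), the regret is therefore at most
$$\epsilon m+\sum_{j=1}^n\big(e^{-\lambda}-E(R_j)\big)+\sum_{j\text{ honest}}H_j.$$
Theorem 2 for the honest experts and $R_j\ge0$ for the others give (6). The first choice of parameters is a substitution. With the second, (6) is at most $(2+2\log2)\sqrt{nm}$ when $n\le m$. When $n>m$, the regret is at most $m\le\sqrt{nm}$. ∎

## 3 Conclusions and Future Work

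We have recovered the damage, information loss and regret bounds of Kutty and Sami for their algorithm. The perfect square in (4) controls a single honest bet, and the potential $\log(1+2/x)$ turns this into a bound for a whole run. The resulting information loss bound keeps their leading constants, needs no lower bound on $m$, and has no term that grows with $m$.

The $4\sqrt{nm}$ bound starts every expert at full influence, and its tuning uses the total number of identities. When identities are cheap to create, a large $\lambda$ remains the appropriate choice, and (6) gives its cost. Like the analysis in [1], ours assumes that honest experts aggregate earlier information exactly. It would be useful to know how much of (5) survives when their reports are only approximately correct.
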